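# Last-Iterate Rates of the Gradient Projection Method for Pseudo-Dunn Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the auxiliary problem method with a quadratic auxiliary function, that is, the gradient projection method. The variational inequality is solvable, its operator is hemicontinuous and pseudo-Dunn, and the steps are nonincreasing and stay in a compact subinterval of the admissible range. The best of the first $k$ residuals is known to be $O(k^{-1/2})$. We prove that the worst-case exponent for the last residual in $\mathbb R^d$ is positive, but only $2^{-\Theta(d)}$. Our slow examples are Lipschitz operators obtained by multiplying a convex gradient by a positive function. For pseudo-Dunn operators that are positive pointwise multiples of monotone operators, we also show that the dimension-free worst-case rate lies between two negative powers of $\log k$.

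## §1 Introduction and Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $X$, and let $T:C\to X$. We consider the problem

$$\text{find } x^*\in C \text{ such that } \langle Tx^*,z-x^*\rangle\ge 0,\quad \forall z\in C. \tag{P1}$$

The operator $T$ has the *pseudo-Dunn property* with constant $t$ if, for all $x,z\in C$,

$$\langle Tx,z-x\rangle\ge0\ \Longrightarrow\ \langle Tz,z-x\rangle\ge \tfrac1t\|Tz-Tx\|^2. \tag{1}$$

A set-valued operator satisfying (1) on its whole graph is single-valued, as one sees by taking $z=x$. Dividing $T$ by $t$, we may suppose that $t=1$. With the auxiliary function $M=\frac12\|\cdot\|^2$, Cohen's auxiliary problem principle [7] gives the following method.

**Algorithm 1.** Given $x_0\in C$, put $y_k=Tx_k$ and $x_{k+1}=P_C(x_k-\varepsilon_ky_k)$. Equivalently, $x_{k+1}\in C$ and

$$\langle \varepsilon_ky_k+x_{k+1}-x_k,\,z-x_{k+1}\rangle\ge0,\quad\forall z\in C. \tag{2}$$

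**Assumption 1.**

(i) $T$ is hemicontinuous (weakly continuous on line segments) and has the pseudo-Dunn property with constant $1$.

(ii) The problem $(P1)$ has a solution $x^*$. We write $y^*=Tx^*$.

(iii) For some $\alpha\in(0,1]$, we have $\alpha\le\varepsilon_{k+1}\le\varepsilon_k\le2-\alpha$ for all $k$.

We define the residual $r_k$ and the initial error $R$ by

$$r_k=\|x_{k+1}-x_k\|+\|y_k-y^*\|,\qquad R^2=\|x_0-x^*\|^2+2\varepsilon_0\langle y^*,x_0-x^*\rangle .$$

El Farouq [11] proved convergence of the auxiliary problem method under (1). Extensions appear in [15] and in [1, Theorem 3.4], which is our starting point. The proof in [1] gives $\sum r_k^2=O(R^2)$. Thus $r_k\to0$, and the best of the first $k$ residuals is $O(R/\sqrt k)$, but no rate follows for $r_k$ itself.

Under the Dunn property (cocoercivity) and with a constant step, the iteration map is nonexpansive. Then $\|x_{k+1}-x_k\|$ is nonincreasing, hence $O(R/\sqrt k)$ in every dimension; see also [8]. Dimension-free last-iterate rates are also known for the extragradient method with Lipschitz monotone operators [6, 12]. For the subgradient method, the dimension affects the constant but not the exponent [3]. Slow last iterates caused by non-Euclidean regularizers are studied in [5]. We know of no earlier last-iterate rate under Assumption 1 alone.

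We prove the following three results.

* In §2 we construct, for each $d\ge3$ and $k\ge1$, a problem in $\mathbb R^d$ satisfying Assumption 1 with $R\le1$ and $r_k\ge10^{-22d}\,k^{-2^{-(d-2)/4}}$. So no dimension-free polynomial rate can be added to [1, Theorem 3.4], even for quadratic $M$.
* In §3 we show that Assumption 1 in $\mathbb R^d$ implies $r_k\le cR\,k^{-2^{-Ad}}$, with $c=c(\alpha)$ and an absolute constant $A$.
* In §4 we assume in addition that $T$ is a positive pointwise multiple of a monotone operator, as our examples are. Then $r_k\le cR(\log k)^{-\gamma}$ in every Hilbert space, with $\gamma=\gamma(\alpha)>0$. This is optimal apart from the value of $\gamma$.

As usual for worst-case bounds, the examples depend on $k$. We have not optimized the numerical constants. We do not know whether the bound of §4 holds without its additional assumption.

## §2 Slow Convergence With the Pseudo-Dunn Property

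We first build the operator and verify (1), and afterwards follow the iterates. The idea is to lead them along a polygonal path on which the speed increases from about $\delta$ to about $\sqrt\delta$ every four edges. Steering a convex gradient trajectory through successive directions goes back to Baillon [2]; see [10] for prescribed curves. We smooth a maximum of affine functions as in Nesterov [13].

Fix integers $d\ge3$ and $k\ge1$, and put

$$n=d-1,\qquad \rho=10^{-3},\qquad \mu=\frac{\rho^3}{1+\rho^3},\qquad \nu=\frac\mu\rho,$$

$$\eta_j=\frac{7^{\,j-n}\mu^n}{16},\qquad \sigma=\nu^n\eta_1,\qquad \delta_j=\frac\sigma{60}\,k^{-2^{-(j-1)/4}}\qquad(1\le j\le n).$$

Then $\delta_j\le\sigma/60$, and

$$\delta_i^2\le\frac\sigma{60}\,\delta_j\quad\text{whenever } |i-j|\le4. \tag{3}$$

Choose unit vectors $a_1,\dots,a_d\in\mathbb R^d$ with

$$\langle a_i,a_j\rangle=\begin{cases}\rho,&|i-j|=1,\\-100\rho,&|i-j|=2,3,\\0,&|i-j|\ge4.\end{cases}$$

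They exist because this Gram matrix is strictly diagonally dominant. Let $v_l=\sum_{i=l}^d\rho^ia_i$ for $1\le l\le d+1$, so that $v_{d+1}=0$. For $1\le j\le n$, define

$$\ell_j(x)=\rho^{-j}\langle a_j,x-v_{j+1}\rangle+\rho^3,\qquad g_j=\mu^j\ell_j .$$

Thus $\nabla g_j=\nu^ja_j$. Substitution gives the following values, all of which are less than $3$.

| $l$ | $\le j-3$ | $j-2$ | $j-1$ | $j$ | $j+1$ | $\ge j+2$ |
|---|---|---|---|---|---|---|
| $\ell_j(v_l)$ | $\le-100/\rho^2$ | $\le-99/\rho$ | $2+\rho^3$ | $1+\rho^3$ | $\rho^3$ | $\le-\rho^2/2$ |

The feasible set is the polyhedron

$$C=\Big\{x:\ \ell_i(x)+\tfrac{\rho^2}{12}\,\ell_j(x)\le0\ \text{ whenever } j\ge i+3\Big\}.$$

**Lemma 2.1.** *The set $C$ contains every point within $2\eta_n$ of $\operatorname{conv}\{v_1,\dots,v_{d+1}\}$. If $x\in C$, $g_i(x)>0$ and $g_j(x)>0$, then $|i-j|\le2$.*

Proof : Let $j\ge i+3$. By the table, the value of $\ell_i+\frac{\rho^2}{12}\ell_j$ at $v_l$ is at most $3-100/12$ if $l\le i$, at most $\rho^3-99\rho/12$ if $l=i+1$, and at most $-\rho^2/2+\rho^2/4$ if $l\ge i+2$. So this function is at most $-\rho^2/4$ on the convex hull. Its Lipschitz constant is at most $2\rho^{-n}$, and $2\eta_n\le\rho^{n+2}/8$. This proves the first assertion. The second follows from the definition of $C$. □

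Let $S=\{h\in\mathbb R^n: h\ge0,\ |h|_1\le1\}$ and $g=(g_1,\dots,g_n)$. Let $h(x)$ be the Euclidean projection of $g(x)/\sigma$ onto $S$. Then $h_j(x)=(g_j(x)/\sigma-\kappa)_+$ for some $\kappa\ge0$, with $\kappa=0$ unless $|h(x)|_1=1$. Consequently,

$$h_j(x)>0\ \Longrightarrow\ g_j(x)\ge\sigma h_j(x)\ \text{ and }\ g_j(x)>\max_i g_i(x)-\sigma, \tag{4}$$

$$|h(x)|_1\ge\min\{1,\ \max_i g_i(x)/\sigma\}. \tag{5}$$

We define

$$Fx=\sum_jh_j(x)\,\nu^ja_j,\qquad \lambda(x)=\delta_1+\sum_j\delta_jh_j(x),\qquad Tx=\lambda(x)Fx .$$

Here $\delta_1\le\lambda\le\sigma/30$, and $F$ is the gradient of the convex function $\max_{h\in S}\{\langle h,g(x)\rangle-\frac\sigma2|h|_2^2\}$. Since every $g_j(0)$ is negative, $x^*=0$ solves $(P1)$ and $y^*=0$.

**Proposition 2.2.** *On $C$, the operator $T$ is Lipschitz continuous with constant $1/8$ and has the pseudo-Dunn property with constant $1$.*

Proof : Let $x,z\in C$ and $H=|h(z)-h(x)|_1$. By (4) and Lemma 2.1, each of $h(x)$ and $h(z)$ has at most three nonzero entries. Hence $H^2\le6|h(z)-h(x)|_2^2\le6\|z-x\|^2/\sigma^2$. Also,

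$$\|Tz-Tx\|\le\lambda(z)H+Q,\qquad\text{where } Q=|\lambda(z)-\lambda(x)|\,|h(x)|_1 .$$

The right side is at most $\sigma H/20\le\|z-x\|/8$.

Now suppose that $\langle Tx,z-x\rangle\ge0$. Since the projection onto $S$ is firmly nonexpansive,

$$\langle Fz,z-x\rangle\ge\langle Fz-Fx,z-x\rangle=\langle h(z)-h(x),g(z)-g(x)\rangle\ge\frac\sigma6H^2. \tag{6}$$

We claim that $Q^2\le\frac\sigma{20}\lambda(z)H^2$. This is clear if $h(x)=0$. Otherwise, the hypothesis and (4) give

$$\langle h(x),g(z)\rangle\ge\langle h(x),g(x)\rangle\ge\sigma|h(x)|_2^2\ge\frac\sigma3|h(x)|_1^2 .$$

So some $j$ with $h_j(x)>0$ satisfies $g_j(z)\ge\sigma|h(x)|_1/3$. By (5), $|h(z)|_1\ge|h(x)|_1/3$. Since $g_j$ is positive at both points, the supports of $h(x)$ and $h(z)$ lie in $[j-2,j+2]$. Let $\underline\delta$ and $\overline\delta$ be the least and the greatest $\delta_i$ in this range. Then

$$\lambda(z)\ge\underline\delta\,|h(x)|_1/3,\qquad |\lambda(z)-\lambda(x)|\le\overline\delta H .$$

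As $|h(x)|_1\le1$, we get $Q^2\le3(\overline\delta^{\,2}/\underline\delta)\lambda(z)H^2$, and the claim follows from (3). By (6),

$$\|Tz-Tx\|^2\le2\Big(\frac\sigma{30}+\frac\sigma{20}\Big)\lambda(z)H^2=\frac\sigma6\lambda(z)H^2\le\langle Tz,z-x\rangle .\qquad\square$$

The lower bound below allows both steps bounded away from zero and vanishing steps.

**Theorem 2.3.** *Let $d\ge3$ and $k\ge1$, let $C$ and $T$ be as above, and let $x_0=(v_1+v_2)/2$, so that $R=\|x_0\|\le1$. For any steps $\varepsilon_p\in(0,2]$ with $\sum\varepsilon_p=\infty$, there is $N\ge k$ such that*

$$\frac{\|x_{N+1}-x_N\|}{\varepsilon_N}=\|y_N-y^*\|\ \ge\ 10^{-22d}\,k^{-2^{-(d-2)/4}} .$$

*For a constant step, the same holds with $N=k$ for another starting point of norm at most $1$.*

Proof : Let $m_j=(v_j+v_{j+1})/2$, and for $j<n$ let $\Gamma_j=[m_j,v_{j+1}]\cup[v_{j+1},m_{j+1}]$. The table shows that, on $\Gamma_j$,

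$$g_i<0\ \ (i<j),\qquad g_i\le3\mu^{j+2}\ \ (i\ge j+2),\qquad \max\{g_j,g_{j+1}\}\ge\mu^{j+1}/2 .$$

Each $g_i$ is $1$-Lipschitz. So within distance $\eta_n$ of $\Gamma_j$, the function $\max\{g_j,g_{j+1}\}$ exceeds zero and every other $g_i$ by at least $\mu^n/8\ge\sigma$. By (4) and (5), $h_j+h_{j+1}=1$ there. In the same way, $h_n=1$ within distance $\eta_n$ of $m_n$. Moreover, $\|\varepsilon_pTx\|\le\eta_1$ for all $x$. By Lemma 2.1, a step taken from any of these neighborhoods needs no projection.

We show by induction on $j$ that some iterate lies within $\eta_j$ of $m_j$. This holds for $j=1$. Suppose that $j<n$ and that some iterate equals $m_j+\zeta$ with $\|\zeta\|\le\eta_j$. Until they leave the $\eta_n$-neighborhood of $\Gamma_j$, the following iterates have the form

$$x_p=v_{j+1}+\zeta+s_pa_j-t_pa_{j+1}.$$

Here $s_p$ starts at $\rho^j/2$ and is nonincreasing, $t_p$ starts at $0$ and is nondecreasing, and each changes by at most $\eta_1$ per step. Since $g_j(v_{j+1})=g_{j+1}(v_{j+1})$,

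$$\nu^{-j}(g_j-g_{j+1})(x_p)=(1-\nu\rho)s_p-(\rho-\nu)t_p+\langle a_j-\nu a_{j+1},\zeta\rangle .$$

The last term has absolute value at most $2\eta_j$, and $\sigma\nu^{-j}\le\eta_j$. Hence (4) has two consequences:

* if $h_j(x_p)>0$, then $s_p>-4\eta_j$;
* if $h_{j+1}(x_p)>0$ and $t_p=0$, then $s_p<4\eta_j$.

Thus each step preserves the conditions that $s_p\ge-5\eta_j$, and that $s_p<4\eta_j$ when $t_p>0$. As long as $t_p\le\rho^{j+1}/2$, these conditions keep $x_p$ within $6\eta_j<\eta_n$ of $\Gamma_j$. Meanwhile, $t_p-s_p$ grows by at least $\varepsilon_p\delta_1\nu^n$ per step. So $t_p$ eventually exceeds $\rho^{j+1}/2$. When it first does, $\|x_p-m_{j+1}\|\le7\eta_j=\eta_{j+1}$. This completes the induction.

Let $x_N$ be the iterate so obtained near $m_n$. Then

$$\|y_N\|\ge\delta_n\nu^n=\frac7{960}\Big(\frac{\nu^2\mu}7\Big)^nk^{-2^{-(d-2)/4}}\ge10^{-22d}\,k^{-2^{-(d-2)/4}} .$$

In the first stage, $h_1(x_p)=1$ while $s_p\ge\rho/4$. During this time $s_p$ falls from $\rho/2$ by at most $4\delta_1\le\rho/(4k)$ per step. Hence $N\ge k$. For a constant step, we restart the algorithm at $x_{N-k}$. □

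Letting the dimension grow with $k$ gives a logarithmic lower bound.

**Corollary 2.4.** *For each $k\ge4$ and each constant step in $(0,2)$, there is a problem of the above form in dimension $d=2+\lceil4\log_2\log_2k\rceil$ with $R\le1$ and $r_k\ge10^{-67}(\log_2k)^{-293}$.*

Proof : For this $d$, we have $k^{-2^{-(d-2)/4}}\ge1/2$ and $10^{-22d}\ge10^{-66}(\log_2k)^{-293}$. □

## §3 Convergence Rates in Finite Dimension

We now show that the exponential dependence on $d$ in Theorem 2.3 is the correct one. The first part of the section holds in any Hilbert space. It shows that the iterates approach every point whose error is much smaller than their own. The second part bounds the number of times that this can happen in $\mathbb R^d$.

We begin with a symmetric form of (1). Deleting the positive parts in it gives the Dunn property.

**Lemma 3.1.** *Under Assumption 1 (i), for all $x,z\in C$,*

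$$\|Tx-Tz\|^2\le\langle Tx,x-z\rangle_++\langle Tz,z-x\rangle_+ .$$

Proof : Put $P=\langle Tx,x-z\rangle$ and $Q=\langle Tz,z-x\rangle$. If $P\le0$ or $Q\le0$, apply (1). Otherwise, hemicontinuity gives a point $w=z+s(x-z)$ with $0<s<1$ and $\langle Tw,x-z\rangle=0$. By (1), $\|Tx-Tw\|^2\le(1-s)P$ and $\|Tz-Tw\|^2\le sQ$. Hence $\|Tx-Tz\|\le\sqrt{(1-s)P}+\sqrt{sQ}\le\sqrt{P+Q}$. □

From now on Assumption 1 is in force, and $c,c',c_0,c_1$ denote positive constants depending only on $\alpha$. The first two may change from line to line. We use the Lyapunov function of [11] and [1], but with an arbitrary center $z\in C$:

$$\omega(x)=\langle y^*,x-x^*\rangle\ge0,\qquad \Lambda_k(z)=\|x_k-z\|^2+2\varepsilon_k\omega(x_k).$$

Write $u=\|x_{k+1}-x_k\|$ and $v=\|y_k-y^*\|$. By (2) and $\varepsilon_{k+1}\le\varepsilon_k$,

$$\Lambda_{k+1}(z)-\Lambda_k(z)\le-u^2+2\varepsilon_kuv-2\varepsilon_k\langle y_k,x_k-z\rangle .$$

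The form $u^2-2\varepsilon uv+2\varepsilon v^2$ is positive definite, uniformly for $\varepsilon\in[\alpha,2-\alpha]$. Therefore,

$$\Lambda_{k+1}(z)-\Lambda_k(z)\le-2c_0r_k^2+2\varepsilon_k\big(\|y_k-y^*\|^2-\langle y_k,x_k-z\rangle\big). \tag{7}$$

For $z=x^*$, the last term is nonpositive by (1). If $R=0$, all residuals vanish. Otherwise we rescale the points and the values of $T$ so that $R=1$. Then $\sum r_k^2\le c$, and all iterates lie in

$$B=\{x\in C:\|x-x^*\|\le1\}.$$

Define the error $e(x)=\|Tx-y^*\|+\omega(x)$, and put $e_k=e(x_k)$. For $z,w\in B$,

$$\langle Tz,z-w\rangle=\omega(z)-\omega(w)+\langle Tz-y^*,z-w\rangle\le2e(z). \tag{8}$$

By (2) at step $k-1$,

$$\langle y^*,x_k-z\rangle\le r_{k-1}\|x_k-z\|/\alpha,\qquad k\ge1,\ z\in C. \tag{9}$$

Taking $z=x^*$ in (9) gives $e_k\le(r_{k-1}+r_k)/\alpha$. Taking $z=x_k$ in (2) and using (8) gives $\|x_{k+1}-x_k\|^2\le4e_k$. Hence

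$$e_k\le c,\qquad r_k\le c\sqrt{e_k},\qquad \min_{k\le N}e_k\le c/\sqrt N. \tag{10}$$

**Lemma 3.2.** *There is a constant $c\ge1$ such that the following hold for every $z\in B$ with $e(z)\le1$.*

(a) *If $w\in B$ and $\langle Tw,w-z\rangle\le0$, then $e(w)\le10\sqrt{e(z)}$.*

(b) *For $k\ge1$, we have $e_k^2\le c\,(e(z)+\|x_k-z\|)$. Also, $e_k\le c\,e_{k-1}^{1/4}$ if $e_{k-1}\le1$.*

(c) *If $e_k\ge\delta>0$ for $p\le k\le q$, and $e(z)\le\delta^2/c$, then*

$$\Lambda_q(z)+c_0\sum_{k=p}^{q-1}r_k^2\le\Lambda_p(z)+c\,e(z).$$

Proof : By Lemma 3.1 and (8),

$$\|Tw-Tz\|^2\le\langle Tw,w-z\rangle_++2e(z),\qquad w\in B. \tag{11}$$

(a) By (11), $\|Tw-y^*\|\le3\sqrt{e(z)}$. The hypothesis also gives $\omega(w)\le\omega(z)+2\|Tw-y^*\|$. Adding these estimates proves (a).

(b) By (9) and the boundedness of $\{r_k\}$, both $\omega(x_k)-\omega(z)$ and $\langle y_k,x_k-z\rangle$ are at most $c'\|x_k-z\|$. Together with (11), this proves the first estimate. For the second, take $z=x_{k-1}$ and use $\|x_k-x_{k-1}\|\le2\sqrt{e_{k-1}}$.

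(c) If $c>100$, then (a) shows that $\langle y_k,x_k-z\rangle>0$ for $p\le k\le q$. By (11),

$$\|y_k-y^*\|^2\le\|y_k-Tz\|^2+2r_ke(z)\le\langle y_k,x_k-z\rangle+(2+2r_k)e(z).$$

So (7) gives $\Lambda_{k+1}(z)-\Lambda_k(z)\le-2c_0r_k^2+c'e(z)$. Since $r_{k-1}+r_k\ge\alpha\delta$ for $p<k<q$,

$$\sum_{k=p}^{q-1}r_k^2\ge(q-p-1)\,\alpha^2\delta^2/4 .$$

For $c$ large enough, it follows that $(q-p-1)c'e(z)\le c_0\sum_{k=p}^{q-1}r_k^2$. Summing over $k$ proves (c). □

With $c$ as in Lemma 3.2, fix $c_1\ge2c$ so large that $e_k/c_1\le\min\{10^{-13},1/c\}$ for all $k$. This is possible by (10). The next result describes a run whose error rises from a very small value.

**Proposition 3.3.** *Let $N,n\ge1$, let $\theta=e_N/c_1>0$ and $\tau=\theta^5/n$, and suppose that*

$$\min_{k\le N}e_k<\theta^{\,2^{10n}}. \tag{12}$$

*Then there are indices $1\le p_1\le\dots\le p_n\le N$ such that the points $z_i=x_{p_i}$ have the following properties.*

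(i) *$\|z_i-x_N\|\ge\theta^2$ and $4\omega(z_i)\le\tau$.*

(ii) *If $i<n$, $w\in B$, $\langle Tw,w-z_i\rangle\le0$ and $p_{i+1}\le p\le q\le N$, then*

$$\Lambda_q(w)+c_0\sum_{k=p}^{q-1}r_k^2\le\Lambda_p(w)+\tau .$$

(iii) *If $i<j\le n$ and $p_j\le q\le N$, then $\|x_q-z_i\|^2\le\|z_j-z_i\|^2+2\tau$.*

Proof : For $1\le i\le n+1$, put $\delta_i=\theta^{32^{2n+1-i}}$. Then $\delta_i=\delta_{i+1}^{32}$ and $\delta_{n+1}\le\tau$. Let $p_i$ be the least index such that $e_k\ge\delta_i$ for all $p_i\le k\le N$. By (12), $p_i\ge1$ and $e_{p_i-1}<\delta_i$. Lemma 3.2 (b) gives

$$e(z_i)\le c\,\delta_{i+1}^8\le\delta_{i+1}^7,\qquad \|x_N-z_i\|\ge e_N^2/c-e(z_i)\ge\theta^2 .$$

This proves (i). For $w$ as in (ii), Lemma 3.2 (a) gives $e(w)\le\delta_{i+1}^3\le\delta_{i+1}^2/c$. So (ii) follows from Lemma 3.2 (c) with $\delta=\delta_{i+1}$. For (iii), take $w=z_i$ and $p=p_j$ in (ii), and use (i). □

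Property (iii) says that the sequence approaches its own past. It should be compared with self-contractedness [9], where a curve approaches its future. The following geometric lemma limits the length of such a sequence.

**Lemma 3.4.** *Let $z_1,\dots,z_n\in\mathbb R^d$ have norm at least $1$, and let $z_{n+1}=0$. If*

$$\|z_i-z_l\|^2\le\|z_i-z_j\|^2+\frac1{8n},\qquad 1\le i<j\le l\le n+1, \tag{13}$$

*then $n\le34000\,d$.*

Proof : For $j\le n$, put $D_j=\max_{l\ge j}\|z_l\|\ge1$ and $b_j=(z_{j+1}-z_j)/D_j$. By (13), the points $z_j,\dots,z_{n+1}$ lie within $(\|z_{j+1}-z_j\|^2+1/8)^{1/2}$ of $z_j$. Thus $D_j^2\le4\|z_{j+1}-z_j\|^2+1/2$, and

$$1/8\le\|b_j\|^2\le4 .$$

We shall show that these vectors are almost orthogonal on average.

Fix $i<n$, and let $E_{ij}=\|z_i-z_j\|^2-\|z_i-z_{j+1}\|^2$ for $i<j\le n$. Since $E_{ij}\ge-1/(8n)$, telescoping gives, for $i<p\le n$,

$$\sum_{j=p}^n|E_{ij}|\le\|z_p\|^2-2\langle z_i,z_p\rangle+\tfrac14\le2D_p^2+2|\langle z_i,z_p\rangle|. \tag{14}$$

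Divide $\{i+1,\dots,n\}$ into consecutive blocks with first elements $j_1<j_2<\cdots$, where $j_{s+1}$ is the first index $j$ with $D_j\le D_{j_s}/2$. Put $u_s=z_{j_s}/D_{j_s}$. For $s<s'$, (13) with $l=n+1$ gives $\langle z_{j_s},z_{j_{s'}}\rangle\le D_{j_{s'}}^2$. So the Gram matrix $U$ of the vectors $u_s$ is entrywise at most $W=(2^{-|s-s'|})$, which has norm at most $3$.

For a vector $\xi$, let $|\xi|$ be the vector of its absolute values. Since $W-U$ has nonnegative entries and $U$ is positive semidefinite,

$$\xi^{\mathsf T}U\xi\le\xi^{\mathsf T}W\xi+|\xi|^{\mathsf T}(W-U)|\xi|\le6\|\xi\|^2 .$$

Hence $\sum_s\langle z_i,u_s\rangle^2\le6D_i^2$. Applying (14) to each block, we obtain

$$\sum_{j>i}\frac{E_{ij}^2}{D_j^2}\le32\sum_s\big(D_{j_s}^2+\langle z_i,u_s\rangle^2\big)\le32\Big(\frac43+6\Big)D_i^2\le240D_i^2 .$$

For $j\ge i+2$, we have $2D_iD_j\langle b_i,b_j\rangle=E_{i+1,j}-E_{ij}$. Therefore $\sum_{j\ge i+2}\langle b_i,b_j\rangle^2\le240$. The Gram matrix $G$ of $b_1,\dots,b_n$ thus satisfies $\operatorname{tr}G\ge n/8$ and $\operatorname{tr}G^2\le(48+480)n$. The standard inequality $(\operatorname{tr}G)^2\le\operatorname{rank}G\cdot\operatorname{tr}G^2$ gives $n\le64\cdot528\,d$. □

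**Theorem 3.5.** *Let $X=\mathbb R^d$. Under Assumption 1,*

$$r_N\le c\,R\,N^{-2^{-Ad}},\qquad\forall N\ge1,$$

*where $A$ is an absolute constant and $c$ depends only on $\alpha$.*

Proof : We may suppose that $R=1$ and, by (10), that $e_N>0$. Let $n=34000d+1$. If (12) held, then the points $(z_i-x_N)/\theta^2$ from Proposition 3.3 would have norm at least $1$ and would satisfy (13), because $2\tau/\theta^4\le1/(8n)$. This contradicts Lemma 3.4. Hence $\theta^{2^{10n}}\le c/\sqrt N$ by (10), and so $r_N\le c\sqrt{e_N}\le c'N^{-2^{-10n-2}}$. □

Theorems 2.3 and 3.5 together determine the order of the exponent.

**Corollary 3.6.** *Fix $\alpha$ and $d\ge3$. Let $\gamma_d$ be the supremum of the numbers $\gamma$ such that $r_k=O(Rk^{-\gamma})$ uniformly over all runs in $\mathbb R^d$ satisfying Assumption 1. Then*

$$2^{-Ad}\le\gamma_d\le2^{-(d-2)/4}.$$

## §4 Dimension-Free Rates With Monotone Directions

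Theorem 3.5 gives no information as $d\to\infty$. In this section we obtain a bound that matches the form of Corollary 2.4, under the following assumption. The operators of §2 satisfy it.

**Assumption 2.** $Tx=\lambda(x)Fx$ on $C$, where $F:C\to X$ is monotone and $\lambda:C\to(0,\infty)$.

No continuity of $F$ or $\lambda$, and no bound on them, is required. We shall compare the iterates with the flow described in Brezis [4].

**Proposition 4.1** [4, Corollaire 2.1 and Théorème 3.1]. *Let $F:C\to X$ be monotone and let $a\in C$. There is a Lipschitz curve $u:[0,\infty)\to C$ with $u(0)=a$ such that, for almost every $t$,*

$$\langle u'(t),u(t)-w\rangle\le\langle Fw,w-u(t)\rangle,\qquad\forall w\in C, \tag{15}$$

*and such that $\|u(s+t)-u(s)\|\le\|u(t)-a\|$ for all $s,t\ge0$.*

Here $u$ is an orbit of the contraction semigroup generated by a maximal monotone extension of $F$ with domain $C$. The next lemma takes the place of Lemma 3.4.

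**Lemma 4.2.** *Under Assumptions 1 and 2, there is an integer $L=L(\alpha)$ with the following property. In the situation of Proposition 3.3, put $D_i=\operatorname{diam}\{x_k:p_i\le k\le N\}$. Then $D_{i+L}\le D_i/2$ whenever $i+L\le n$.*

Proof : Put

$$\eta=10^{-6},\qquad m=10^6,\qquad\beta=1/72,\qquad L=1+m\lceil16/(c_0\eta^2)\rceil .$$

Suppose that $D_{i+L}>D_i/2$. We measure lengths and operator values in units of $D_i$, and $\Lambda_k,\omega,\tau$ in units of $D_i^2$. Since $D_i\ge\theta^2$ before this change, we now have $D_i=1$ and $\tau\le\theta\le\eta^2/10$.

Proposition 3.3 (ii) with $w=z_i$ gives $c_0\sum_{k=p_{i+1}}^{N-1}r_k^2\le2$. So there is $j$ with $i<j\le i+L-m$ and

$$\sum_{k=p_j}^{p_{j+m}-1}r_k^2\le\eta^2/8 .$$

Let $a=z_j$, and let $u$ be the curve of Proposition 4.1. By (15) with $w=x^*$, it stays in $B$.

*Step 1. The curve follows the iterates.* Put $t_{p_j}=0$. For $p_j\le k<p_{j+m}$, let $t_{k+1}$ be the first $t\ge t_k$ such that $\langle y_k,u(t)-x_k\rangle\le\tau/N$. Before that time, (15) gives

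$$\frac d{dt}\|u(t)-x_k\|^2\le-\frac{2\tau}{N\lambda(x_k)} .$$

Thus $t_{k+1}$ is finite, and $\Lambda_k(u(t))$ is nonincreasing on $[t_k,t_{k+1}]$. By (7),

$$\Lambda_{k+1}(u(t_{k+1}))\le\Lambda_k(u(t_{k+1}))+4r_k^2+4\tau/N .$$

Put $s_l=t_{p_{j+l}}$ for $0\le l\le m$. For $t\in[0,s_m]$, let $k(t)$ be the largest $k\le p_{j+m}$ with $t_k\le t$. Since $\Lambda_{p_j}(a)\le\tau$ and $5\tau+\eta^2/2\le\eta^2$, summation yields

$$\Lambda_{k(t)}(u(t))\le\eta^2,\qquad \|u(s_l)-z_{j+l}\|\le\eta. \tag{16}$$

In particular, $\|u(t)-a\|\le2$ on $[0,s_m]$.

For $l<l'$, Proposition 3.3 (iii) and $D_{j+l'}>1/2$ give $\|z_{j+l}-z_{j+l'}\|^2>1/16-2\tau$. Hence

$$\|u(s_l)-u(s_{l'})\|\ge1/6. \tag{17}$$

Let $\sigma>0$ be the first time at which $\|u(\sigma)-a\|=1/6$. By (17) and the last assertion of Proposition 4.1, we have $s_{l+1}-s_l\ge\sigma$ for all $l<m$.

*Step 2. Two estimates for the distance to a fixed center.* Let $\bar u$ be the mean of $u$ over $[0,\sigma]$. For $t\in[0,s_m]$, define

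$$z=\frac{(1-2\beta)a+\beta\bar u}{1-\beta},\qquad w_t=(1-\beta)z+\beta u(t),\qquad \phi(t)=\|u(t)-z\|^2 .$$

Then $w_t\in B$, $\|w_t-a\|\le3\beta$ and $0\le\phi\le5$. Integrating (15) over $[0,\sigma]$, with $w=w_t$ fixed, gives

$$2\sigma\langle Fw_t,w_t-\bar u\rangle\ge\|u(\sigma)-w_t\|^2-\|a-w_t\|^2\ge\tfrac1{36}-\beta=\beta. \tag{18}$$

Call $t$ *regular* if $\langle Fw_t,w_t-a\rangle\ge0$. We have

$$(1-2\beta)(w_t-a)+\beta(w_t-\bar u)+\beta(w_t-u(t))=0 .$$

So at a regular time, (18) gives $\langle Fw_t,w_t-u(t)\rangle\le-\beta/(2\sigma)$. Since $u(t)-w_t=(1-\beta)(u(t)-z)$, it follows from (15) that

$$\phi'(t)\le-\beta/\sigma\quad\text{at almost every regular time.} \tag{19}$$

Now suppose that $t\ge s_1$ is not regular, and let $t\le t'\le s_m$. Then $\langle Tw_t,w_t-z_j\rangle<0$, so Proposition 3.3 (ii) applies to $w_t$ with $p=k(t)$ and $q=k(t')$. By (16), it gives $\|x_q-w_t\|^2\le\|x_p-w_t\|^2+2\eta^2$, and therefore

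$$\|u(t')-w_t\|\le\|u(t)-w_t\|+4\eta .$$

We square this inequality, noting that $\|u(t)-w_t\|\le3$. The quantity $\|x-w_t\|^2-(1-\beta)\|x-z\|^2-\beta\|x-u(t)\|^2$ does not depend on $x$, so we obtain

$$(1-\beta)\big(\phi(t')-\phi(t)\big)\le25\eta-\beta\|u(t')-u(t)\|^2. \tag{20}$$

*Step 3. The distance decreases too often.* We claim that, for $1\le l\le m-2$,

$$\min\{\phi(s_{l+1}),\phi(s_{l+2})\}\le\phi(s_l)-5\cdot10^{-5}. \tag{21}$$

If every time in $[s_l,s_{l+1}]$ is regular, this follows from (19) and $s_{l+1}-s_l\ge\sigma$. Otherwise, let $t$ be the infimum of the nonregular times in that interval. Then $\phi(t)\le\phi(s_l)$ by (19). By continuity, (20) holds for this $t$ with $t'=s_{l+1}$ and with $t'=s_{l+2}$. By (17), one of the two choices has $\|u(t')-u(t)\|\ge1/12$. Since $\beta/144-25\eta>5\cdot10^{-5}$, (21) follows.

Starting from $l=1$, we can apply (21) more than $10^5$ times. This contradicts $0\le\phi\le5$. □

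**Theorem 4.3.** *Let $X$ be any real Hilbert space. Under Assumptions 1 and 2,*

$$r_N\le c\,R\,(\log N)^{-\gamma},\qquad\forall N\ge2,$$

*where $c,\gamma>0$ depend only on $\alpha$. No such bound holds with $\gamma>293$.*

Proof : We may suppose that $R=1$ and $\theta=e_N/c_1>0$. If (12) holds for some $n$, then $D_1\le2$ and $D_n\ge\theta^2$, so Lemma 4.2 gives $n\le4L\log_2(1/\theta)$. Thus (12) fails for some integer $n\le5L\log_2(1/\theta)$. For this $n$, (10) yields

$$\tfrac12\log N\le\log c+2^{10n}\log(1/\theta)\le c'\theta^{-51L}.$$

Since $r_N\le c\sqrt\theta$, the bound follows with $\gamma=1/(102L)$. The last assertion follows from Corollary 2.4. □

We close by restating the results as an iteration count. By $\sum r_k^2\le cR^2$, the residual first falls to $\xi R$ within $O(\xi^{-2})$ steps. The time after which it stays there can be far longer.

**Corollary 4.4.** *Fix $\alpha$. Let $K(\xi,d)$ be the least integer $K\ge1$ such that $r_k\le\xi R$ for all $k\ge K$ and all runs in $\mathbb R^d$ satisfying Assumptions 1 and 2. There is $c=c(\alpha)$ such that, for $d\ge3$ and $0<\xi\le1/c$,*

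$$\frac14\,2^{s/c}\le\frac{\log K(\xi,d)}{\log(1/\xi)}\le2^{cs},\qquad\text{where } s=\min\{d,\log(1/\xi)\}.$$

Proof : The upper bound follows from Theorem 3.5 when $s=d$, and from Theorem 4.3 otherwise. For the lower bound, apply Theorem 2.3 with step $1$ in a subspace of dimension

$$d'=\min\big\{d,\ \lfloor\log_{10}(1/\xi)/44\rfloor\big\}\ge3 .$$

Since $10^{-22d'}\ge\sqrt\xi$, for every positive integer $k<\xi^{-2^{(d'-6)/4}}$ there is a run with $R\le1$ and $r_k>\xi$. Hence $K(\xi,d)\ge\xi^{-2^{(d'-6)/4}}$. □
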